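# On the worst-case cost of the Greedy Rank-One Update Algorithm for high-dimensional Poisson problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Greedy Rank-One Update Algorithm finds a solution of rank one in a single step. We prove that a solution of rank two can cost exponentially many steps in the dimension. For the finite element Poisson problem in $(0,1)^d$, with $d$ large and at least $Cd$ elements per direction, we construct a solution of rank two for which the relative error stays above $\exp(-Cd^5)$ during the first $2^{d-9}$ steps. Hence the number of steps needed to reach a tolerance $\varepsilon$ is not bounded by any polynomial in $d$, the number of elements per direction and $\log(1/\varepsilon)$. We also consider, on a fixed mesh, right-hand sides that are tensor powers of a vector other than an eigenvector. For each of them the algorithm has no rate $n^{-\alpha}$ with $\alpha>1/2$ uniformly in $d$, although the best rank-$n$ errors decay geometrically, uniformly in $d$. Both results concern exact real rank-one minimization, in the residual or the energy norm, with no updating of earlier terms.

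## 1 Introduction

In [2], Ammar, Chinesta and Falcó analysed a greedy version of the separated representation solver of [3], now known as the Proper Generalized Decomposition. They proved convergence for every invertible matrix and expressed the relative residual as a product of sines of angles. They studied the mean of these angles numerically, and solved Poisson problems with separable solutions in up to one hundred dimensions. The method is attractive because one expects the number of terms to be governed by the separability of the solution rather than by the dimension (see the overview [7]). Particularly fast convergence has been reported for Laplacian-like matrices [8].

The purpose of this paper is to show that this expectation can fail for the model problem of [2], at the smallest possible rank. Our main result, Theorem 1, gives a solution of rank two for which the algorithm needs more than $2^{d-9}$ steps to gain $O(d^5)$ digits. This happens in exact arithmetic and with every rank-one problem solved globally. That solution is specially constructed. Theorem 3 gives a weaker obstruction which holds, on a fixed mesh, for every tensor power right-hand side that is not an eigenvector.

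Two kinds of upper bounds are known. In a fixed finite-dimensional space the convergence is geometric, with a ratio that depends on the space [6]. For absolutely convergent rank-one expansions there is the rate $n^{-1/6}$ of DeVore and Temlyakov [9], applied to the Poisson equation in [12]. On the negative side, [9] contains a sum of two dictionary elements on which the greedy algorithm converges only algebraically, and Klusowski and Siegel [11] determine the worst rate for general dictionaries. In those examples the dictionary is built for the purpose, whereas here both the dictionary and the norm are prescribed. For tensors, it is known that a greedy step may increase the rank [14], and that there are real $2\times\cdots\times2$ tensors whose correlation with every rank-one tensor is exponentially small [13]. The latter do not have bounded rank. To our knowledge, no exponential lower bound was known for a solution of bounded rank.

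Our strategy is to make the algorithm produce such a tensor by itself. A greedy step acts as an orthogonal projection on each eigenmode of the first variable. We prescribe $2d-2$ projections that leave a poorly correlated tensor in one mode. We then use the other modes to force the algorithm to select exactly these projections. Prescribing the greedy choices first and verifying them afterwards is also the plan in [9, 11]. The poorly correlated tensor is a variant of the sine of a sum considered in [4] and of the orthogonal tensors of [13]. The run that we perturb alternates between two directions, as steepest descent does in [1].

The remaining sections are arranged as follows. Section 2 introduces the notation and contains the main result and its proof. One ingredient, a criterion of global optimality for the rank-one problem, is proved in Section 3. Section 4 treats separable right-hand sides. We end with some remarks.

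## 2 Definitions and Statement of Main Result

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Euclidean inner product and norm. Inner products are extended bilinearly to complex vectors. Let $N\ge3$, $h=1/N$, and consider the matrices of order $N-1$

$$A=\tfrac1h\,\mathrm{tridiag}(-1,2,-1),\qquad B=\tfrac h6\,\mathrm{tridiag}(1,4,1).$$

As in [2, Section 4.1], tensor products of piecewise linear elements turn the Poisson equation in $(0,1)^d$, with homogeneous Dirichlet condition, into

$$\mathbb A_d\mathbf u=\mathbf f,\qquad \mathbb A_d=\sum_{j=1}^d B^{\otimes(j-1)}\otimes A\otimes B^{\otimes(d-j)}. \tag{1}$$

Let $\mathcal S_n$ be the set of sums of at most $n$ real products $\mathbf x_1\otimes\cdots\otimes\mathbf x_d$. Fix $\nu\in\{1,2\}$ and put $|||\mathbf e|||^2=\langle\mathbb A_d^\nu\mathbf e,\mathbf e\rangle$. A *run* of the algorithm is any sequence with $\mathbf u_0=\mathbf 0$ and

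$$\mathbf u_n=\mathbf u_{n-1}+\mathbf y_n,\qquad \mathbf y_n\in\operatorname{argmin}_{\mathbf y\in\mathcal S_1}|||\mathbf u-\mathbf u_{n-1}-\mathbf y|||. \tag{2}$$

For $\nu=2$ this is the residual minimization of [2], and for $\nu=1$ it is the energy minimization of [12]. Theorem 1 of [2], applied to $\mathbb A_d^{\nu/2}$, gives $\mathbf u_n\to\mathbf u$ and

$$\varepsilon_n:=\frac{|||\mathbf u-\mathbf u_n|||}{|||\mathbf u|||}=\prod_{j=1}^n\sin\theta_j ,$$

where $\theta_j$ is the angle between $\mathbf u-\mathbf u_{j-1}$ and $\mathbf y_j$ for the norm $|||\cdot|||$.

If $\mathbf u\in\mathcal S_1$, then $\mathbf u_1=\mathbf u$. Our main result concerns the next case.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $d\ge C$, $N\ge Cd$ and $\nu\in\{1,2\}$. Then there is a right-hand side for which (1) has a nonzero solution $\mathbf u\in\mathcal S_2$ and every run of (2) satisfies*

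$$\varepsilon_n\ge\exp(-Cd^5)\qquad\text{for }1\le n\le2^{d-9}. \tag{3}$$

*Moreover, for these $n$ the mean angle satisfies*

$$\frac1n\sum_{j=1}^n\theta_j\ge\frac\pi2-\Big(\frac{2Cd^5}{n}\Big)^{1/2}. \tag{4}$$

In Sections 2 and 3 the dimension $d$ is large. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, are absolute and may change from line to line. We call a quantity *moderate* if it is at most $\exp(Cd^3)$. We put

$$m=d-2,\qquad M=2m+2,\qquad R=2M+3 .$$

We first remove the mass matrices. The matrices $A$ and $B$ commute, and $K=AB^{-1}$ has orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_{N-1}$ with increasing eigenvalues

$$\mu_k=6N^2\,\frac{1-\cos(k\pi/N)}{2+\cos(k\pi/N)} .$$

In particular,

$$\mu_k\asymp k^2,\qquad \mu_{k+1}-\mu_k\asymp k\qquad(1\le k\le N/2). \tag{5}$$

We have $\mathbb A_d=LB^{\otimes d}$, where $L=\sum_j I^{\otimes(j-1)}\otimes K\otimes I^{\otimes(d-j)}$. The change of variables $\mathbf e\mapsto(B^{\nu/2})^{\otimes d}\mathbf e$ maps each $\mathcal S_n$ onto itself. Thus we may assume that $|||\mathbf e|||^2=\langle L^\nu\mathbf e,\mathbf e\rangle$.

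Write $\mathbf e=\sum_k\mathbf v_k\otimes\mathbf e_{\sigma_k}$, where $\sigma_k=\mu_k+(d-1)\mu_1$. We call $\mathbf e_\sigma$ the *slice* of $\mathbf e$ at the *level* $\sigma$. Then

$$|||\mathbf e|||^2=\sum_\sigma[\mathbf e_\sigma,\mathbf e_\sigma]_\sigma,\qquad [X,Y]_{\sigma_k}:=\langle L^\nu(\mathbf v_k\otimes X),\mathbf v_k\otimes Y\rangle .$$

Let $Y\neq0$ be a product of $d-1$ vectors. The best approximation of $\mathbf e$ of the form $\mathbf x\otimes Y$ has slices $x_\sigma Y$ and reduces $|||\mathbf e|||^2$ by $\Gamma_{\mathbf e}(Y)$, where

$$x_\sigma=\frac{[\mathbf e_\sigma,Y]_\sigma}{[Y,Y]_\sigma},\qquad \Gamma_{\mathbf e}(Y)=\sum_\sigma\frac{[\mathbf e_\sigma,Y]_\sigma^2}{[Y,Y]_\sigma}. \tag{6}$$

We call $\mathbf e_\sigma\mapsto\mathbf e_\sigma-x_\sigma Y$ the *projection along* $Y$. A greedy step selects a maximizer $Y$ of $\Gamma_{\mathbf e}$ and projects every slice of the error along it.

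Let $H=\operatorname{span}\{\mathbf v_1,\mathbf v_2\}$ and $\Delta=\mu_2-\mu_1$. For $\mathbf w,\mathbf w'\in H$, with coordinates taken in the basis $\mathbf v_1,\mathbf v_2$, put

$$(\mathbf w,\mathbf w')_\sigma=\sigma^\nu w_1w_1'+(\sigma+\Delta)^\nu w_2w_2' .$$

For $S\subset\{1,\dots,m\}$, let $\mathbf v_S\in H^{\otimes m}$ be the product with $\mathbf v_2$ in the positions of $S$ and $\mathbf v_1$ elsewhere. The subspaces $H\otimes\mathbf v_S$ are mutually orthogonal for $[\cdot,\cdot]_\sigma$, and

$$[\mathbf w\otimes\mathbf v_S,\mathbf w'\otimes\mathbf v_S]_\sigma=(\mathbf w,\mathbf w')_{\sigma+|S|\Delta}. \tag{7}$$

Dividing $L$ by a positive number does not change the algorithm, and divides $\Delta$ and all levels by that number. So we may assume that one level of our choice equals $1$. We then define

$$\mathbf a=\frac{\mathbf v_1+(1+\Delta)^{-\nu/2}\mathbf v_2}{\sqrt2},\qquad \mathbf b=\frac{\mathbf v_1-(1+\Delta)^{-\nu/2}\mathbf v_2}{\sqrt2},$$

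$$q(\sigma)=(\mathbf a,\mathbf a)_\sigma=(\mathbf b,\mathbf b)_\sigma,\qquad \zeta(\sigma)=\frac{(\mathbf a,\mathbf b)_\sigma}{q(\sigma)} .$$

Both $q$ and $q\zeta$ are polynomials of degree at most $\nu$. The vectors $\mathbf a,\mathbf b$ are orthonormal at the level $1$.

The proof of Theorem 1 rests on two preliminary lemmas. The first selects the levels that we will use.

**Lemma 1** *If $N\ge Cd$, the normalization can be chosen so that $\Delta\asymp d^{-2}$ and the following holds. There are levels $s_1,\dots,s_R\in[\frac12,2]\setminus\{1\}$, with $\zeta_i=\zeta(s_i)$, such that $|\zeta_i|$, $|s_i-s_l|$ and $|\zeta_i^2-\zeta_l^2|$ are at least $d^{-C}$ for $i\ne l$. There are also moderate weights $\omega_i\ge1$ such that*

$$\sum_{i=1}^R\omega_i\zeta_iP(\zeta_i^2)=0\qquad\text{for every polynomial }P\text{ of degree at most }R-2. \tag{8}$$

*Proof* Divide by $\sigma_{k_*}$, where $k_*=C_1d$ and $C_1$ is a large integer. By (5), $\sigma_{k_*}\asymp k_*^2$. If $N/k_*$ is large enough, the levels extend beyond both ends of $[\frac12,2]$, and their gaps in this interval are $\asymp1/k_*$, with constants independent of $C_1$. Since $\zeta=(1-\varrho^\nu)/(1+\varrho^\nu)$ with $\varrho=(1+\Delta/\sigma)/(1+\Delta)$, we have

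$$\zeta(1)=0,\qquad \zeta'\asymp\Delta\quad\text{and}\quad|\zeta|\le\tfrac14\quad\text{on }[\tfrac12,3]. \tag{9}$$

Hence every subinterval of $[-c\Delta,c\Delta]$ of length $\ell=C\Delta/k_*$ contains the value of $\zeta$ at some level in $[\frac12,2]$. Fix $C_1$ so that $(2R+1)\ell\le c\Delta$, and choose $s_i$ with $(-1)^i\zeta_i\in[2i\ell,(2i+1)\ell]$. The separation bounds follow.

The numbers $\zeta_i\prod_{l\ne i}(\zeta_i^2-\zeta_l^2)$ all have the sign $(-1)^R$. Let $\omega_i$ be the reciprocals of their absolute values. Up to sign, the sum in (8) is then a divided difference of $P$ of order $R-1$, so it vanishes. $\square$

We keep this normalization from now on. Let $t_k=\operatorname{Re}\mathrm i^k+\operatorname{Im}\mathrm i^k\in\{-1,1\}$ and

$$T=\sum_{S\ne\emptyset}t_{|S|}\mathbf v_S .$$

The second lemma shows that the algorithm removes $T$ very slowly.

**Lemma 2** *Suppose that at some step the slice of the error at the level $1$ equals $\lambda\,\mathbf a\otimes T$. Then the error has norm at least $|\lambda|$ during the next $2^{m-7}$ steps.*

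*Proof* The tensor $T+\mathbf v_\emptyset$ is the sum of the real and imaginary parts of $(\mathbf v_1+\mathrm i\mathbf v_2)^{\otimes m}$. For real $\mathbf x$ we have $|\langle\mathbf v_1+\mathrm i\mathbf v_2,\mathbf x\rangle|\le\|\mathbf x\|_2$. Since $\|T\|_2^2=2^m-1$, the tensor $X=\lambda\,\mathbf a\otimes T$ satisfies

$$|\langle X,Y\rangle|\le\frac{1+\sqrt2}{\sqrt{2^m-1}}\|X\|_2\|Y\|_2$$

for every real product $Y$. Let $X_1,\dots,X_n$ be the products subtracted from this slice in the next $n\le2^{m-7}$ steps. Each step is an orthogonal projection for $[\cdot,\cdot]_1$, so

$$\sum_j\|X_j\|_2^2\le\sum_j[X_j,X_j]_1\le[X,X]_1\le4\|X\|_2^2 .$$

By the Cauchy–Schwarz inequality,

$$\Big|\Big\langle X,\sum_jX_j\Big\rangle\Big|\le2(1+\sqrt2)\Big(\frac n{2^m-1}\Big)^{1/2}\|X\|_2^2\le\tfrac12\|X\|_2^2 .$$

Thus $\|X-\sum_jX_j\|_2\ge\frac12\|X\|_2\ge|\lambda|$, and the norm of the error is at least as large. $\square$

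### Proof of Theorem 1

We introduce small parameters

$$\mathbf p=(\gamma,\delta,\kappa,\alpha_1,\dots,\alpha_{m+1},\tau_1,\dots,\tau_m)$$

and put $g(\tau)=(\mathbf v_1+\gamma\tau\mathbf v_2)^{\otimes m}$, so that $g(0)=\mathbf v_\emptyset$. We will force the first $M$ greedy steps to select

$$Y_1=\mathbf a\otimes g(1),\qquad Y_{2l}=(\mathbf b+\alpha_l\mathbf a)\otimes g(0),\qquad Y_{2l+1}=\mathbf a\otimes g(\tau_l). \tag{10}$$

Two more lemmas are needed. The first shows that these directions can create $T$.

**Lemma 3** *Let $0<\eta\le2^{-m}$, $\gamma=\eta$ and $\tau_l=\eta^{4(m+1-l)}$. There are real numbers $\kappa,\alpha_1,\dots,\alpha_{m+1}=O(\eta)$ such that, at the level $1$, the successive projections along $Y_1,\dots,Y_M$ transform $\kappa\,\mathbf b\otimes g(0)$ into $\eta^{2m^2+3m+2}\,\mathbf a\otimes T$.*

*Proof* Put $\xi_l=\gamma\tau_l$ and $\beta=\prod_l\xi_l=\eta^{2m^2+3m}$. Let $c_1,\dots,c_m$ solve the Vandermonde system

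$$\sum_{l=1}^mc_l\xi_l^k=-\beta t_k,\qquad1\le k\le m. \tag{11}$$

Combining these equations with the coefficients of the polynomial $x\prod_{n\ne l}(x-\xi_n)$ gives

$$c_l\,\xi_l\prod_{n\ne l}(\xi_l-\xi_n)=-\beta\,\big(t_m+O(m\eta^5)\big).$$

Since $\xi_l/\xi_{l+1}=\eta^4$, we obtain

$$|c_l|=(1+O(m\eta^4))\prod_{n\le l}\frac{\xi_n}{\xi_l}=(1+O(m\eta^4))\,\eta^{2l(l-1)} .$$

For $0\le l\le m$ let

$$Z_l=\beta T+\sum_{n>l}c_n\big(g(\tau_n)-g(0)\big).$$

These tensors have no component along $\mathbf v_\emptyset$, and $Z_0=0$ by (11). Put $\lambda_0=0$ and, for $l\ge1$,

$$\lambda_l=[\mathbf a\otimes Z_l,Y_{2l+1}]_1,\qquad c_l'=c_l-\lambda_l .$$

From $\|g(\tau_n)-g(0)\|_2\le\eta^4$ we get $\|Z_l\|_2\le\eta^{2l(l+1)}$ and $\lambda_l=O(\eta^{2l(l+1)+4})$. Hence both $c_l'$ and $c_l'+\lambda_{l-1}$ equal $c_l(1+O(\eta^4))$. Define, backwards,

$$\rho_m=\eta^{2m^2-1},\qquad \rho_{l-1}=\rho_l+\frac{c_l'(c_l'+\lambda_{l-1})}{\rho_l}.$$

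The ratios $\hat\rho_l=\rho_l/\eta^{2l^2-1}$ satisfy $\hat\rho_{l-1}=\eta^{4l-2}\hat\rho_l+(1+O(m\eta^4))/\hat\rho_l$. By induction, $\hat\rho_l=1+O(m^2\eta^2)$. Therefore the numbers

$$\alpha_l=-\rho_l/c_l'\quad(1\le l\le m),\qquad \alpha_{m+1}=-\lambda_m/\rho_m,\qquad \kappa=\eta^2\rho_0$$

are all $O(\eta)$. Now consider

$$E_l=\mathbf a\otimes Z_l+(\rho_l\mathbf b-\lambda_l\mathbf a)\otimes g(0),\qquad E_l'=\mathbf a\otimes Z_{l-1}+(\rho_l\mathbf b+c_l'\mathbf a)\otimes g(0).$$

By (7) and the orthonormality of $\mathbf a,\mathbf b$, the tensor $E_0=\rho_0\mathbf b\otimes g(0)$ is orthogonal to $Y_1$. For $1\le l\le m$ we have, for the same reasons,

$$E_{l-1}-E_l'=(\rho_{l-1}-\rho_l)Y_{2l},\qquad [E_l',Y_{2l}]_1=\rho_l+\alpha_lc_l'=0,$$

$$E_l'-E_l=c_lY_{2l+1},\qquad [E_l,Y_{2l+1}]_1=\lambda_l-\lambda_l=0 .$$

Finally, $E_m-\rho_mY_M=\beta\,\mathbf a\otimes T$ is orthogonal to $Y_M$. Starting from $E_0$, the projections therefore produce $E_0,E_1',E_1,\dots,E_m',E_m$ and $\beta\,\mathbf a\otimes T$. Multiplying by $\eta^2$ proves the lemma. $\square$

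We look for the solution in the form

$$\mathbf u=\delta^{-1}\boldsymbol\psi\otimes\mathbf a\otimes g(1+\delta)+\boldsymbol\varphi\otimes\mathbf b\otimes g(0)\in\mathcal S_2 . \tag{12}$$

At the level $s_i$, the coordinates of $\boldsymbol\varphi$ and $\boldsymbol\psi$ are $\varphi_i$ and $\psi_i=\zeta_i\varphi_i+\chi_i$. At the level $1$ they are $\kappa$ and $0$. All other coordinates vanish. The unknown is $\mathbf z=(\varphi_i,\chi_i)_{i\le R}$, and we seek it near the point $\mathbf z^0$ given by

$$\varphi_i^0=\Big(\frac{\omega_i}{q(s_i)(1-\zeta_i^2)}\Big)^{1/2},\qquad\chi_i^0=0 .$$

Let $\mathbf e_0=\mathbf u$, and obtain $\mathbf e_j$ from $\mathbf e_{j-1}$ by projecting all slices along $Y_j$, with coefficients $x_{j,\sigma}$ as in (6). The derivative of $\Gamma_{\mathbf e_{j-1}}$ at $Y_j$ in a direction $Y'$ is $2D_j(Y')$, where

$$D_j(Y')=\sum_\sigma x_{j,\sigma}[\mathbf e_{j,\sigma},Y']_\sigma .$$

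Note that $D_j(Y_j)=0$. Let $\mathbf w_j=\mathbf a$ for odd $j$ and $\mathbf w_j=\mathbf b$ for even $j$. Writing $Y_j=\tilde{\mathbf w}\otimes g(\tau)$ as in (10), define

$$F_j=D_j\big(\mathbf w_{j+1}\otimes g(\tau)\big),\qquad G_j=\frac1{m\gamma^2}D_j\big(\tilde{\mathbf w}\otimes g'(\tau)\big),$$

with an additional factor $\delta$ in both when $j=1$.

All the tensors involved are symmetric in their last $m$ factors. So $D_j$ takes the same value on each of the $m$ terms that the product rule gives for $\tilde{\mathbf w}\otimes g'(\tau)$. It follows that, if $\gamma\delta\ne0$ and $F_j=G_j=0$, then $Y_j$ is a stationary point of $\Gamma_{\mathbf e_{j-1}}$ among the products in $H^{\otimes(d-1)}$. Put $\mathcal F=(F_j,G_j)_{j\le M}$.

**Lemma 4** *The map $\mathcal F$ and the vectors $\delta\mathbf e_0,\mathbf e_1,\dots,\mathbf e_M$ extend holomorphically, with moderate bounds, to the polydisc $\|\mathbf p\|_\infty<c/d$, $\|\mathbf z-\mathbf z^0\|_\infty<1$. Moreover, there is a moderate $\Lambda$ such that, for every real $\mathbf p$ with $\|\mathbf p\|_\infty\le\Lambda^{-2}$, the system $\mathcal F(\mathbf z,\mathbf p)=0$ has a real solution with $\|\mathbf z-\mathbf z^0\|_\infty\le\Lambda\|\mathbf p\|_\infty$.*

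*Proof* We represent a slice $\sum_S\gamma^{|S|}e(|S|)\otimes\mathbf v_S$ by the sequence $e(0),\dots,e(m)$ in $H$. By (7), the inner product becomes

$$\sum_{k=0}^m\binom mk\gamma^{2k}\big(e(k),e'(k)\big)_{\sigma+k\Delta}.$$

The direction $\tilde{\mathbf w}\otimes g(\tau)$ is the sequence $\tau^k\tilde{\mathbf w}$, with $0^0=1$. Its derivative in $\tau$ has no term with $k=0$, so the division by $\gamma^2$ in $G_j$ creates no singularity.

The slice of $\mathbf u$ at $s_i$ is $\delta^{-1}\psi_iY_1$ plus the sequence

$$\psi_i\,\frac{(1+\delta)^k-1}{\delta}\,\mathbf a+\varphi_i\,0^k\,\mathbf b. \tag{13}$$

The first projection removes $\delta^{-1}\psi_iY_1$. Hence $\mathbf e_1$ and $\delta x_{1,\sigma}$ are regular at $\delta=0$. On the polydisc, $\sum_{k\geq1}\binom mk|\gamma|^{2k}$ is small and all denominators $[Y_j,Y_j]_\sigma$ have modulus at least $c$. So each projection multiplies $\max_k\|e(k)\|_2$ by at most $C$. This proves the first assertion. By Cauchy's estimates, the first and second derivatives are moderate on the polydisc with half the radii.

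Now set $\mathbf p=0$. The slice at the level $1$ vanishes, and only the terms with $k=0$ contribute to the coefficients $x_{j,\sigma}$. At the level $s_i$, (13) and induction give

$$e_j(0)=\varphi_i(-\zeta_i)^{j-1}(\mathbf w_{j+1}-\zeta_i\mathbf w_j),\qquad e_j(1)=\chi_i\mathbf a\qquad(j\ge1), \tag{14}$$

with $\delta x_{1,s_i}=\psi_i$ and $x_{j,s_i}=\varphi_i(1-\zeta_i^2)(-\zeta_i)^{j-2}$ for $j\ge2$. Therefore

$$F_1=\sum_i\psi_i\varphi_i\,q(s_i)(1-\zeta_i^2),\qquad G_1=\sum_i\psi_i\chi_i\,q(s_i+\Delta),$$

and, for $j\ge2$,

$$F_j=-\sum_i\varphi_i^2\,q(s_i)(1-\zeta_i^2)^2\zeta_i^{2j-3},\qquad G_j=\sum_i\varphi_i\chi_i(1-\zeta_i^2)(-\zeta_i)^{j-2}(\mathbf a,\mathbf w_j)_{s_i+\Delta}.$$

By (8), $\mathcal F(\mathbf z^0,0)=0$.

We claim that the Jacobian $J=\partial_{\mathbf z}\mathcal F(\mathbf z^0,0)$ has a moderate right inverse. Since $\partial_\varphi G=0$ at this point, it suffices to prove this for the two $M\times R$ blocks $\partial_\varphi F$ and $\partial_\chi G$.

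In $\partial_\varphi F$, divide column $i$ by $2\omega_i\zeta_i/\varphi_i^0$ and replace the rows by their partial sums. The result is the Vandermonde matrix $(\zeta_i^{2j-2})$. It has a moderate right inverse, by Lagrange interpolation and Lemma 1.

In $\partial_\chi G$, multiply column $i$ by $q(s_i)^M/\varphi_i^0$ and replace the odd rows by their partial sums. Row $j$ then consists of the values at $s_1,\dots,s_R$ of

$$P_j(\sigma)=\begin{cases}q(\sigma)^M\zeta(\sigma)^j\,q(\sigma+\Delta),&j\text{ odd},\\[2pt] q(\sigma)^M\big(1-\zeta(\sigma)^2\big)\zeta(\sigma)^{j-2}\,(q\zeta)(\sigma+\Delta),&j\text{ even}.\end{cases}$$

These are polynomials of degree at most $2M+2<R$, whose Taylor coefficients at $\sigma=1$ are bounded by $e^{Cd}$. By (9), $\zeta'(1)\asymp\Delta$ and $\zeta(1+\Delta)\asymp\Delta^2$. Hence the orders of vanishing of the $P_j$ at $1$ are exactly $0,1,\dots,M-1$, in some order, and their first nonzero Taylor coefficients have modulus at least $d^{-Cd}$.

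Consequently, the coefficients of a linear combination $P$ of the $P_j$ are determined by the first $M$ Taylor coefficients of $P$ through a triangular system, whose inverse has norm at most $d^{Cd^2}$. By Lagrange interpolation, those Taylor coefficients are bounded by $d^{Cd}\max_i|P(s_i)|$. So the smallest singular value of $(P_j(s_i))$ has a moderate reciprocal, and the claim follows.

Let $J^\dagger$ be this right inverse, and consider the map

$$\mathbf y\mapsto\mathbf y-\mathcal F(\mathbf z^0+J^\dagger\mathbf y,\mathbf p),\qquad\mathbf y\in\mathbb R^{2M}.$$

Its derivative is bounded by a moderate multiple of $\|\mathbf y\|_\infty+\|\mathbf p\|_\infty$. Its value at $0$ is bounded by $\Lambda_0\|\mathbf p\|_\infty$, with $\Lambda_0$ moderate. If $\Lambda$ is a large enough moderate number and $\|\mathbf p\|_\infty\le\Lambda^{-2}$, it is a contraction of the ball of radius $2\Lambda_0\|\mathbf p\|_\infty$. Its fixed point gives the required solution. $\square$

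We can now finish the proof of the theorem. Take $\eta=\exp(-C_2d^3)$ with $C_2$ large, put $\delta=\eta$, and choose the other parameters by Lemma 3. Then $\|\mathbf p\|_\infty=O(\eta)$. Let $\mathbf z$ be given by Lemma 4, and $\mathbf u$ by (12).

By Lemma 4, each of $\delta\mathbf e_0,\mathbf e_1,\dots,\mathbf e_{M-1}$ differs from its value at $(\mathbf z^0,0)$ by at most a moderate multiple of $\eta$. By (12) and (14), the slices of these limiting values at the level $s_i$ are

$$\zeta_i\varphi_i^0\,\mathbf a\otimes\mathbf v_\emptyset\quad\text{for }\delta\mathbf e_0,\qquad \varphi_i^0(-\zeta_i)^{j-2}(\mathbf w_j-\zeta_i\mathbf w_{j+1})\otimes\mathbf v_\emptyset\quad\text{for }\mathbf e_{j-1},\ j\ge2 .$$

Their norms have moderate reciprocals. The first has the form (a) of Theorem 2 below, and by (8) the others have the form (b). Each $Y_j$ is stationary, and its factors make angles $O(\eta)$ with those of $\mathbf w_j\otimes\mathbf v_\emptyset$. If $C_2$ is large enough, Theorem 2 shows that $Y_j$ is, up to a scalar, the only possible greedy choice for the error $\mathbf e_{j-1}$.

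By induction, every run has $\mathbf u-\mathbf u_j=\mathbf e_j$ for $j\le M$. By Lemma 3, the slice of $\mathbf e_M$ at the level $1$ is $\eta^{2m^2+3m+2}\mathbf a\otimes T$. Since the error is nonincreasing and $|||\mathbf u|||\le\eta^{-2}$, Lemma 2 gives

$$\varepsilon_n\ge\eta^{2m^2+3m+4}\qquad\text{for }n\le2^{m-7}=2^{d-9}.$$

This is (3). Finally, $\frac12(\frac\pi2-\theta)^2\le-\log\sin\theta$ for $0<\theta\le\frac\pi2$, so (4) follows from (3) and the Cauchy–Schwarz inequality. $\square$

## 3 Global Optimality in the Rank-One Minimization Problem

In this section we prove the criterion used above to pass from stationary points to global minimizers. We keep the notation of Lemma 1. Let $\{\mathbf w,\mathbf w'\}=\{\mathbf a,\mathbf b\}$. Every product in $H^{\otimes(d-1)}$ is a multiple of

$$Y(\vartheta)=(\mathbf w\cos\vartheta_0+\mathbf w'\sin\vartheta_0)\otimes\bigotimes_{l=1}^m(\mathbf v_1\cos\vartheta_l+\mathbf v_2\sin\vartheta_l)$$

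for some $\vartheta\in[-\frac\pi2,\frac\pi2]^{m+1}$.

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. Let $\mathbf e^0\ne\mathbf 0$ be supported on the levels $s_i$, with slices of one of the forms*

*(a) $\lambda_i\,\mathbf w\otimes\mathbf v_\emptyset$;*

*(b) $\lambda_i(\mathbf w-\zeta_i\mathbf w')\otimes\mathbf v_\emptyset$, where the numbers $n_i=\lambda_i^2q(s_i)(1-\zeta_i^2)^2$ satisfy $\sum_in_i\zeta_i=0$.*

*Let $\mathbf e$ be supported on levels in $[\frac12,2]$, with slices in $H^{\otimes(d-1)}$, and assume that $|||\mathbf e-\mathbf e^0|||\le c_0d^{-4}|||\mathbf e^0|||$. If $\vartheta^*$ is a stationary point of $\Gamma_{\mathbf e}(Y(\cdot))$ with $\|\vartheta^*\|_\infty\le c_0d^{-2}$, then $\mathbf e$ has a unique best approximation in $\mathcal S_1$, given by (6) with $Y=Y(\vartheta^*)$.*

*Proof* The orthogonal projector $\Pi$ onto $\mathbb R^{N-1}\otimes H^{\otimes(d-1)}$ commutes with $L$ and maps $\mathcal S_1$ into itself. Since

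$$|||\mathbf e-\mathbf y|||^2=|||\mathbf e-\Pi\mathbf y|||^2+|||\mathbf y-\Pi\mathbf y|||^2,$$

every minimizer lies in the range of $\Pi$. It therefore suffices to show that $\vartheta^*$ is the unique maximizer of $\Gamma_{\mathbf e}(Y(\cdot))$.

Put $\Gamma_0=\Gamma_{\mathbf e^0}(Y(0))$. In both cases $\Gamma_0\ge\frac12|||\mathbf e^0|||^2$. Consider first $\vartheta=(t,0,\dots,0)$, and recall that $|\zeta_i|\le\frac14$. In case (a),

$$\Gamma_{\mathbf e^0}(Y(\vartheta))=\sum_i\lambda_i^2q(s_i)\Big(1-\frac{(1-\zeta_i^2)\sin^2t}{1+\zeta_i\sin2t}\Big)\le\Gamma_0\big(1-\tfrac34\sin^2t\big).$$

In case (b), we use $(1+x)^{-1}\le1-x+\frac43x^2$ for $|x|\le\frac14$ to obtain

$$\Gamma_{\mathbf e^0}(Y(\vartheta))=\cos^2t\sum_i\frac{n_i}{1+\zeta_i\sin2t}\le\Gamma_0\cos^2t\,\big(1+\tfrac13\sin^2t\big).$$

For general $\vartheta$, the numerators in (6) are multiplied by $\prod_{l\ge1}\cos^2\vartheta_l$, and by (7) the denominators do not decrease. Hence

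$$\Gamma_{\mathbf e^0}(Y(\vartheta))\le\Gamma_0\big(1-\tfrac12\sin^2\vartheta_0\big)\prod_{l=1}^m\cos^2\vartheta_l. \tag{15}$$

In particular, the Hessian at $\vartheta=0$ is at most $-\Gamma_0I$.

For $\sigma\in[\frac12,2]$, the norm given by $[\cdot,\cdot]_\sigma$ on $H^{\otimes(d-1)}$ is equivalent to the Euclidean norm, with absolute constants. Also $\|Y(\vartheta)\|_2\asymp1$, and all partial derivatives of $Y$ are bounded. So $\Gamma_{\mathbf e}(Y(\vartheta))$ and each of its partial derivatives of order at most three are quadratic forms in $\mathbf e$ bounded by $C|||\mathbf e|||^2$.

Let $Q$ be the cube $\|\vartheta\|_\infty\le r=c_1d^{-2}$. If $c_1$ is small, the Hessian of $\Gamma_{\mathbf e^0}(Y(\cdot))$ is at most $-\frac12\Gamma_0I$ on $Q$. Outside $Q$, (15) bounds this function by $\Gamma_0(1-r^2/8)$. Replacing $\mathbf e^0$ by $\mathbf e$ changes the function and each second partial derivative by at most $Cc_0d^{-4}\Gamma_0$. For $c_0$ small compared with $c_1^2$, the function $\Gamma_{\mathbf e}(Y(\cdot))$ is therefore strictly concave on $Q$, and its value at $0$ exceeds all its values outside $Q$. The stationary point $\vartheta^*\in Q$ is thus its unique maximizer. $\square$

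## 4 A model problem: separable right-hand sides

The solution in Theorem 1 depends on a careful choice of coefficients. We now show that a loss of efficiency also occurs for the simplest data, such as the constant source when $N\ge4$. In this section the constants may depend on $N$ and $\mathbf f_1$, but not on $d$ or $n$.

**Theorem 3** *Fix $N\ge3$, $\nu\in\{1,2\}$ and a nonzero $\mathbf f_1\in\mathbb R^{N-1}$ that is not an eigenvector of $A$. Let $\mathbf f=\mathbf f_1^{\otimes d}$ in (1). There are $c,C>0$ such that, for all $d\ge C$:*

*(a) for every $n$, some element of $\mathcal S_n$ approximates $\mathbf u$ with relative error at most $Ce^{-cn}$;*

*(b) for every run of (2), there is $n\ge cd^2$ with $\varepsilon_n\ge c\,n^{-1/2}(\log n)^{-2}$.*

*In particular, no estimate $\varepsilon_n\le C'n^{-\alpha}$ with $\alpha>1/2$ holds with $C'$ independent of $d$.*

Statement (a) is the known approximation by exponential sums [5, 10], included for comparison.

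*Proof* After the change of variables of Section 2, the solution is $L^{-1}(B^{\nu/2-1}\mathbf f_1)^{\otimes d}$. Thus, up to a scalar factor, we may assume that

$$\mathbf u=X^{-1}\mathbf f_1^{\otimes d},\qquad X=\frac{L}{d\bar\mu},\qquad K\mathbf f_1=\bar\mu(\mathbf f_1+2s\,\mathbf f_2),$$

where $\mathbf f_1,\mathbf f_2$ are orthonormal and $\bar\mu,s>0$. The spectrum of $X$ lies in a compact interval $\mathcal I\subset(0,\infty)$ independent of $d$. Hence $\|\mathbf u\|_2\asymp1$, and $|||\mathbf e|||/|||\mathbf u|||\asymp\|\mathbf e\|_2$ for all $\mathbf e$.

On $\mathcal I$, the function $1/x$ is an analytic function of $e^{-x}$. So it is approximated within $Ce^{-cn}$ by a polynomial of degree $n-1$ in $e^{-x}$. Since each $e^{-kX}\mathbf f_1^{\otimes d}$ belongs to $\mathcal S_1$, this proves (a).

To prove (b), we first bound $\varepsilon_1$. On $\mathcal I$ we have $|x^{-1}-e^{1-x}|\le C(x-1)^2$. Moreover, $\|(X-I)^2\mathbf f_1^{\otimes d}\|_2^2$ is the fourth central moment of a mean of $d$ independent, identically distributed bounded variables, so it is $O(d^{-2})$. Comparing $\mathbf y_1$ with $e^{I-X}\mathbf f_1^{\otimes d}\in\mathcal S_1$ gives

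$$\varepsilon_1\le C/d. \tag{16}$$

Next, split the directions into two groups of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Define a $2\times2$ complex matrix $\Phi(\mathbf e)$ by

$$\Phi_{kl}(\mathbf e)=\big\langle(\mathbf f_1+\mathrm ik\,\mathbf f_2)^{\otimes\lfloor d/2\rfloor}\otimes(\mathbf f_1+\mathrm il\,\mathbf f_2)^{\otimes\lceil d/2\rceil},\mathbf e\big\rangle,\qquad k,l\in\{0,1\}.$$

For $\mathbf y\in\mathcal S_1$, the matrix $\Phi(\mathbf y)$ is singular and its entries are bounded by $\|\mathbf y\|_2$. On the other hand, $\mathbf u=\int_0^\infty(e^{-tK/(d\bar\mu)}\mathbf f_1)^{\otimes d}\,dt$, and

$$\big\langle\mathbf f_1+\mathrm ik\,\mathbf f_2,e^{-tK/(d\bar\mu)}\mathbf f_1\big\rangle=1-\frac td(1+2\mathrm iks)+O(t^2/d^2).$$

The left-hand side has modulus at most $e^{-t\mu_1/(d\bar\mu)}$. By dominated convergence,

$$\Phi_{kl}(\mathbf u)\longrightarrow\frac1{1+\mathrm i(k+l)s}\qquad(d\to\infty).$$

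The limit has determinant $-s^2(1+2\mathrm is)^{-1}(1+\mathrm is)^{-2}\ne0$. So, for large $d$, some entry of $\Phi(\mathbf u)-\Phi(\mathbf y_1)$ has modulus at least $c$. Since $\mathbf u-\mathbf y_1=\sum_{j\ge2}\mathbf y_j$, we obtain $\sum_{j\ge2}\|\mathbf y_j\|_2\ge c$.

Now $|||\mathbf y_j|||^2/|||\mathbf u|||^2=\varepsilon_{j-1}^2-\varepsilon_j^2$. The Cauchy–Schwarz inequality on each block $2^k<j\le2^{k+1}$ gives

$$\sum_{k\ge0}2^{k/2}\varepsilon_{2^k}\ge c_2>0 .$$

By (16), the terms with $2^k\le c_3d^2$ contribute at most $c_2/2$ if $c_3$ is small. Hence some $k$ with $2^k>c_3d^2$ satisfies $2^{k/2}\varepsilon_{2^k}\ge c_2/(4k^2)$. Taking $n=2^k$ proves (b). $\square$

## 5 Concluding Remarks

We have shown that the rank of the solution does not control the cost of the Greedy Rank-One Update Algorithm in high dimension, even for the Poisson matrix. Rank two is the smallest rank at which this can happen.

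The base $2$ in Theorem 1 is exact for our example. Its errors stay in $\mathbb R^{N-1}\otimes H^{\otimes(d-1)}$, so each is a sum of $2^{d-1}$ mutually orthogonal products. This gives $\varepsilon_n^2\le(1-2^{1-d})^n$.

The theorem concerns high accuracy, and some restriction of this kind is necessary. If the norms of the two terms of $\mathbf u$ add up to at most $C|||\mathbf u|||$, then $\varepsilon_n\le Cn^{-1/6}$ by [9]. Exponentially many steps can then be needed only at exponentially small tolerances. We have not tried to optimize the exponent $5$.

Two questions remain open. We do not know whether exponentially many steps can be needed to gain polynomially many digits when the right-hand side has rank one. Our proofs also do not cover complex rank-one terms, or variants that recompute earlier coefficients, such as the projection step of [3].
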